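\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic BFGS Method with Sharp Burn-in\\ and Insensitivity to Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods are meant to remove the dependence of stochastic gradient descent (SGD) on conditioning, yet their standard guarantees are no better than those of SGD. We determine how the unmodified, full-memory stochastic BFGS method depends on conditioning. The answer involves one number: the factor $\rho$ by which the initial matrix \emph{over}estimates the Hessian. For smooth convex losses in $n$ dimensions that satisfy affine-invariant moment conditions, and with batches of size $\Ot(n/\eps^2)$, the BFGS matrix is within a factor $e^{\pm\eps}$ of the Hessian after $\Ot(n(1+\rho)/\eps)$ updates. This bound does not depend, even logarithmically, on the condition number or on how badly the initial matrix \emph{under}estimates the Hessian. The matrix then tracks the Hessian, and the last iterate attains the asymptotic risk of the empirical risk minimizer up to a factor $1+\mathcal{O}(\eps)$. Conversely, on Gaussian linear regression $\Omega(n(1+\rho))$ updates are necessary. With the customary scaling of the initial matrix, $\rho$ is the condition number $\kappa$, and we show that the method then needs $\Omega(n\kappa)$ observations to reduce the excess risk by a constant factor, for every step size rule that keeps the excess risk of the order of its initial value. Thus, one scalar in the initialization decides whether stochastic BFGS is insensitive to conditioning or no better than SGD.
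\end{abstract}

\section{Introduction}

Many estimation problems ask for the minimizer over $\beta\in\mathbb{R}^n$ of an objective function
\begin{equation}\label{eq:objective}
D(\beta)=\E f(\beta;Z),
\end{equation}
given a stream of independent copies of $Z$. Stochastic gradient descent (SGD) is cheap per observation, but the number of observations it needs grows with the condition number $\kappa$ of the Hessian, even after acceleration \cite{jain}. Second order stochastic methods try to remove this dependence in one of two ways: (1) by averaging curvature information, or (2) by overwriting it with a quasi-Newton update.

Methods that average are well understood. Patel \cite{patel} showed that a Kalman-based method (kSGD) attains the optimal rate on linear regression with a constant that is free of $\kappa$. Related guarantees are known for other losses \cite{bercu,vilmarest,godichon}.

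Methods that overwrite are not. Stochastic versions of BFGS were proposed in \cite{schraudolph,res,byrd,moritz,gower16}. Their analyses bound the eigenvalues of the quasi-Newton matrix by regularization, by limited memory or by assumption \cite{meng}, and then treat the matrix as an arbitrary preconditioner. The resulting bounds do not improve on those for SGD. Patel \cite[\S1]{patel} pointed to this gap between the theory and what one expects of a second order method, and avoided it by analyzing a different algorithm; see also \cite[\S6]{bottou}. The analysis of BFGS with bounded errors in \cite{xie} gives convergence to a neighborhood of the solution, again with constants that depend on $\kappa$. We know of no published result that decides whether the BFGS update, driven by its own noisy steps, removes the effect of conditioning.

More is known when the information is exact. The trace and determinant arguments of Powell \cite{powell76} and Byrd and Nocedal \cite{bn} have been developed into explicit rates \cite{rodomanov,jin}. The transient in \cite{jin} is governed by the trace minus the log-determinant of the normalized initial matrix, which is linear in overestimates of curvature and logarithmic in underestimates. On quadratics, deterministic BFGS actually corrects overestimates quickly \cite{powell86}. Finally, BFGS learns the Hessian if it is given exact products along directions that are randomized for this purpose \cite{gr,lin}.

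In this paper, we answer the question for the full-memory BFGS update with the subsampled curvature pairs of \cite{byrd}, without damping, regularization or extra probing directions. Let $\rho$ be the factor by which the initial matrix overestimates the Hessian (see (\ref{eq:rho})), and let $\Ot$ hide logarithms, none of which involves $\kappa$. Then:
\begin{enumerate}
\item We prove that the BFGS matrix approximates the Hessian to within a factor $e^{\pm\eps}$ after $\Ot(n(1+\rho)/\eps)$ updates, and tracks it afterwards (Theorem \ref{thm:hessian}). Underestimates of curvature, however severe, do not enter the bound.
\item We deduce that the last iterate matches the asymptotic risk of the empirical risk minimizer up to a factor $1+\mathcal{O}(\eps)$ (Theorem \ref{thm:risk}, Corollary \ref{cor:risk}). If the initial inverse Hessian is a large multiple of the identity, then neither the rate nor the burn-in depends on $\kappa$.
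\item We prove that the linear dependence on $\rho$ is necessary (Theorem \ref{thm:lower}, Corollary \ref{cor:lower}). With the customary scaling, learning the Hessian can take $\Omega(n\kappa)$ updates, and reducing the excess risk can take $\Omega(n\kappa)$ observations. This holds even with exact curvature pairs and exact line searches.
\end{enumerate}

In \S\ref{sec:problem}, we state the problem and our assumptions. In \S\ref{sec:method}, we define the method and relate it to kSGD. In \S\ref{sec:analysis}, we prove the three results. In \S\ref{sec:algorithm} and \S\ref{sec:complexity}, we state the resulting algorithm and compare its costs with those of SGD and kSGD. In \S\ref{sec:conclusion}, we conclude. Three probabilistic lemmas are proved in the appendices.

\section{The Problem \& Its Scope}\label{sec:problem}

Throughout, $\norm{\cdot}$ is the Euclidean or the spectral norm. First, we specify the model.

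\begin{assumption}\label{as:model}
The functions $f(\cdot;Z)$ and $D$ are convex and twice continuously differentiable, with $\nabla D=\E\nabla f$ and $Q(\beta):=\nabla^2D(\beta)=\E\nabla^2f(\beta;Z)\succ0$. The function $D$ has a minimizer $\beta^*$.
\end{assumption}

Write $R(\beta)=D(\beta)-D(\beta^*)$ for the excess risk, and $\norm{x}_\beta=(x^TQ(\beta)x)^{1/2}$. The remaining assumptions are needed only on a sublevel set $\mathcal{D}=\{\beta:R(\beta)\le\Delta\}$ with $\Delta>0$.

\begin{assumption}\label{as:smooth}
There is an $S\ge0$ such that, for all $\beta\in\mathcal{D}$ and $x\in\mathbb{R}^n$,
\[
-S\norm{x}_\beta\,Q(\beta)\preceq Q(\beta+x)-Q(\beta)\preceq S\norm{x}_\beta\,Q(\beta).
\]
\end{assumption}

We allow $\Delta=\infty$ only when $S=0$, and we call this the \emph{quadratic case}. To describe the noise, let $\xi=Q(\beta)^{-1/2}\nabla f(\beta;Z)$, $V(\beta)=\E\norm{\xi-\E\xi}^2$ and $V_*=V(\beta^*)$.

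\begin{assumption}\label{as:noise}
There is a $K\ge1$ such that, for each $\beta\in\mathcal{D}$, there is a $\nu=\nu(\beta)>0$ for which all unit vectors $v$ satisfy:
\begin{enumerate}
\item[(a)] $\E\exp\big(v^TQ(\beta)^{-1/2}\nabla^2f(\beta;Z)Q(\beta)^{-1/2}v/K\big)\le2$;
\item[(b)] $\E(v^T\xi)^2\ge\nu^2$ and $\E(v^T\xi)^4\le K^4\nu^4$;
\item[(c)] $V(\beta)^{1/2}\le V_*^{1/2}+K(nR(\beta))^{1/2}$.
\end{enumerate}
\end{assumption}

The numbers $S$, $K$, $\Delta$ and $V_*$ are unchanged by an invertible linear change of the parameter, so they place no restriction on $\kappa$. Condition (b) makes the second moment of the gradient comparable to a multiple of the Hessian, as the information identity suggests for a well-specified likelihood. Our benchmark is $V_*/(2N)$, the asymptotic excess risk of the empirical risk minimizer based on $N$ observations \cite{frostig}.

\begin{remark}[Linear regression]
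Let $f=\frac12(Y-X^T\beta)^2$ and $Y=X^T\beta^*+\varepsilon$, where $\varepsilon$ is independent of $X$ with mean zero, variance $\sigma^2>0$ and bounded kurtosis. This is the quadratic case, with $V_*=n\sigma^2$. By invariance, take $\E XX^T=I$, so that $\xi=X(X^Te-\varepsilon)$ with $e=\beta-\beta^*$. If $X$ is sub-Gaussian, then (a) and (c) hold. If also $\E(v^TX)^2(w^TX)^2\ge c\in(0,1]$ for all unit $v,w$, then (b) holds with $\nu^2=c\norm{e}^2+\sigma^2$. For centered Gaussian data with any covariance, $K$ is an absolute constant.
\end{remark}

\begin{remark}[Logistic regression]
Consider a well-specified logistic model with $X$ sub-Gaussian and, by invariance, $\E XX^T=I$. On each ball, $cI\preceq Q(\beta)\preceq I$, since $\E[(v^TX)^2;|X^T\beta|\le C\norm{\beta}]\ge1/2$ for a large $C$. By convexity, $\mathcal{D}$ is bounded for $\Delta<\infty$, and $R(\beta)\ge c\norm{e}^2/2$ on it. Also, $Q$ is globally Lipschitz, $|v^T\nabla f|\le|v^TX|$, $\E\nabla f\nabla f^T\succeq Q(\beta^*)$, and $\E\norm{\nabla f(\beta;Z)-\nabla f(\beta^*;Z)}^2\le Cn\norm{e}^2$. These facts give Assumptions \ref{as:smooth} and \ref{as:noise}, with $S$ and $K$ depending only on $\Delta$, $\E(X^T\beta^*)^2$ and the sub-Gaussian constant.
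\end{remark}

\section{Stochastic BFGS \& kSGD}\label{sec:method}

The method starts from $\beta_0$ and a matrix $H_0\succ0$. At iteration $k$, it averages $\nabla f(\beta_k;\cdot)$ over $b$ fresh observations to get $g_k$, and sets
\begin{equation}\label{eq:step}
d_k=H_kg_k,\qquad\beta_{k+1}=\beta_k-\eta_kd_k.
\end{equation}
The iterations $0,1,\ldots,k_0$ and $k_0+L,k_0+2L,\ldots$ are \emph{updates}. At an update, the method averages $\nabla^2f(\beta_k;\cdot)$ over $b_h$ further fresh observations to define $\hat Q_k$, computes the single product $y_k=\hat Q_kd_k$, and sets
\begin{equation}\label{eq:bfgsH}
H_{k+1}=\Big(I-\frac{d_ky_k^T}{d_k^Ty_k}\Big)H_k\Big(I-\frac{y_kd_k^T}{d_k^Ty_k}\Big)+\frac{d_kd_k^T}{d_k^Ty_k}.
\end{equation}
At other iterations, or if $d_k^Ty_k=0$, we set $H_{k+1}=H_k$. We let $\F_k$ be the $\sigma$-algebra of everything that precedes iteration $k$. Step sizes are called \emph{arbitrary} if each $\eta_k$ is any real $\F_{k+1}$-measurable random variable.

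Formula (\ref{eq:bfgsH}) is unchanged when $d_k$ and $y_k$ are rescaled together. Hence, it is the usual BFGS update along the step $\beta_{k+1}-\beta_k$, and it remains meaningful when $\eta_k=0$. The method is the full-memory form of SQN \cite{byrd}, with the latest step as the displacement. For linear regression, $y_k$ is a difference of two gradients on one batch.

The inverse $B_k=H_k^{-1}$ satisfies the secant equation $B_{k+1}d_k=y_k$ and
\begin{equation}\label{eq:bfgsB}
B_{k+1}=B_k-\frac{g_kg_k^T}{g_k^TH_kg_k}+\frac{y_ky_k^T}{d_k^Ty_k}.
\end{equation}
For linear regression with $b_h=1$, the last term is $XX^T$. Without the middle term, (\ref{eq:bfgsB}) is then the recursion for the rescaled inverse covariance of kSGD, which starts from $\gamma^2I$ for a tuning parameter $\gamma^2$. In the linear regression experiment of \cite{patel}, a very small $\gamma^2$ (a diffuse prior) is fast and a large $\gamma^2$ is slow. This suggests measuring $B_0$ from one side only. We let $\rho$ be any number such that
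\begin{equation}\label{eq:rho}
B_0\preceq\rho\,Q(\beta_0).
\end{equation}
For $H_0=hI$, the least such number is $1/(h\lambda_{\min}(Q(\beta_0)))$. The customary scale $h=1/\lambda_{\max}(Q(\beta_0))$, which makes a unit step safe, gives $\rho=\kappa$. Every sufficiently large $h$ gives $\rho\le1$.

The comparison with kSGD leads to three questions.
\begin{enumerate}
\item Does $B_k$ approximate the Hessian, although each update overwrites it with a noisy measurement? In \S\ref{sub:hessian}, we show that it does. Gradient noise spreads the steps over all directions, so the middle term of (\ref{eq:bfgsB}) erases errors faster than the last term creates them.
\item Is the resulting method insensitive to conditioning? In \S\ref{sub:risk}, we show that it is when $\rho$ is bounded.
\item Can a large $\rho$ be corrected quickly, as it is with exact gradients? In \S\ref{sub:lower}, we show that it cannot. The same noise keeps $g_k^TH_kg_k$ from becoming small, and this limits what each update can subtract.
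\end{enumerate}

\section{Analysis}\label{sec:analysis}

We normalize by the current Hessian. With $Q_k=Q(\beta_k)$, let
\[
\tilde H_k=Q_k^{1/2}H_kQ_k^{1/2},\quad\tilde B_k=\tilde H_k^{-1},\quad\tilde g_k=Q_k^{-1/2}g_k,\quad W_k=Q_k^{-1/2}\hat Q_kQ_k^{-1/2}.
\]
Let $\hat g_k=\tilde g_k/\norm{\tilde g_k}$, with $\hat g_k=0$ if $g_k=0$. At an update, the matrices $H_k'=Q_k^{1/2}H_{k+1}Q_k^{1/2}$ and $B_k'=(H_k')^{-1}$ are obtained from $\tilde H_k$ and $\tilde B_k$ by (\ref{eq:bfgsH}) and (\ref{eq:bfgsB}), with $d=\tilde H_k\tilde g_k$ and $y=W_kd$. The letter $C$ denotes constants that depend only on $K$.

We use three standard facts \cite[Chs.\ III and IX]{bhatia}. First, the ordered eigenvalues of a symmetric matrix are monotone with respect to $\preceq$. Second, $\tr(U^{1/2}U'U^{1/2})^p\le\tr(U^pU'^p)$ for $U,U'\succeq0$ and $p\in\mathbb{N}$ (Lieb--Thirring). Third, $\tr e^{U+U'}\le\tr(e^Ue^{U'})$ for symmetric $U,U'$ (Golden--Thompson). The idea of controlling extreme eigenvalues through such traces is borrowed from matrix concentration \cite{aw}.

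\subsection{Convergence of the Estimated Hessian}\label{sub:hessian}

The main result of this section is Theorem \ref{thm:hessian}. It rests on two deterministic calculations for a single update, which share the following setting. Let $\eps\in(0,1/20]$, let $p\ge2/\eps$ be an integer, and define the matrix functions
\[
\phi(H)=H^p,\qquad\psi(B)=\exp(p(B-I)).
\]
Let $H\succ0$, $B=H^{-1}$, $g\ne0$ and $\hat g=g/\norm{g}$. Let $W$ be symmetric with
\begin{equation}\label{eq:good}
\norm{W-I}^2\le\frac{\eps}{128p}.
\end{equation}
Let $H_+$ and $B_+$ result from the update with $d=Hg$ and $y=Wd$. Put
\[
u=\frac{d}{\norm{d}},\quad P=I-uu^T,\quad a=u^TWu,\quad z=\frac{P(W-I)u}{a},\quad H_\circ=PHP,\quad B_\circ=B-\frac{gg^T}{g^THg}.
\]
Then $Wu=a(u+z)$, $z\perp u$, $B_\circ\succeq0$ and $B_\circ u=0$. The update becomes
\begin{equation}\label{eq:split}
H_+=(I-uz^T)(H_\circ+a^{-1}uu^T)(I-zu^T),\qquad B_+=B_\circ+a(u+z)(u+z)^T.
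\end{equation}
By (\ref{eq:good}), $|a-1|\le\eps/16$ and $\norm{z}^2\le\eps/(32p)$.

\begin{lemma}\label{lem:traces}
In this setting,
\begin{align}
\tr\phi(H_+)&\le\tr\phi(H_\circ)+\tfrac{64p}{\eps}\,z^T\phi(H_\circ)z+e^{p\eps/2},\label{eq:addH}\\
\tr\psi(B_+)&\le\tr\psi(B_\circ)+\tfrac{64p}{\eps}\,z^T\psi(B_\circ)z+e^{p\eps/2},\label{eq:addB}\\
\tr\phi(H_\circ)&\le\tr\phi(H)-\hat g^T\phi(H)\hat g,\label{eq:remH}\\
\tr\psi(B_\circ)&\le\tr\psi(B)-\tfrac12\mathbf{1}[\norm{H}\le p]\;\hat g^T\psi(B)\hat g.\label{eq:remB}
\end{align}
\end{lemma}

\begin{proof}
Let $t=\eps/8$, so that $4p\norm{z}^2/t\le1$. We will use $\pm(uz^T+zu^T)\preceq t\,uu^T+zz^T/t$, and $e^s-1\le2s$ for $s\in[0,1]$.

Let $U=H_\circ+a^{-1}uu^T$. By (\ref{eq:split}), $H_+$ has the same eigenvalues as $U^{1/2}(I-zu^T)(I-uz^T)U^{1/2}$. Moreover,
\[
(I-zu^T)(I-uz^T)\preceq U':=I+t\,uu^T+(2/t)zz^T.
\]
Since $z\perp u$, we have $U'^p\preceq P+(1+t)^puu^T+(4p/t)zz^T$. Also, $U^p=H_\circ^p+a^{-p}uu^T$. By monotonicity and the Lieb--Thirring inequality,
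\[
\tr H_+^p\le\tr(U^pU'^p)\le\tr H_\circ^p+(4p/t)\,z^TH_\circ^pz+\big((1+t)/a\big)^p.
\]
As $(1+t)/a\le e^{\eps/2}$, this proves (\ref{eq:addH}).

Similarly, $B_+\preceq B_\circ+a(1+t)uu^T+(4/t)zz^T$, and $\psi(B_\circ)u=e^{-p}u$. By monotonicity and the Golden--Thompson inequality,
\begin{align*}
\tr\psi(B_+)&\le\tr\Big[\psi(B_\circ)\big(I+e^{pa(1+t)}uu^T+(8p/t)zz^T\big)\Big]\\
&=\tr\psi(B_\circ)+e^{p(a(1+t)-1)}+(8p/t)\,z^T\psi(B_\circ)z.
\end{align*}
As $a(1+t)-1\le\eps/2$, this proves (\ref{eq:addB}).

Next, the Lieb--Thirring inequality gives $\tr(PHP)^p\le\tr(PH^p)=\tr H^p-u^TH^pu$. The increasing functions $\lambda^2$ and $\lambda^p$ are nonnegatively correlated under the spectral measure of $H$ at $\hat g$. Therefore,
\[
u^TH^pu=\frac{\hat g^TH^{p+2}\hat g}{\hat g^TH^2\hat g}\ge\hat g^TH^p\hat g,
\]
which proves (\ref{eq:remH}). Finally, the Golden--Thompson inequality gives
\[
\tr\psi(B_\circ)\le\tr\psi(B)-\big(1-e^{-p/(\hat g^TH\hat g)}\big)\,\hat g^T\psi(B)\hat g.
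\]
The factor in parentheses is positive, and it exceeds $1/2$ if $\norm{H}\le p$. This proves (\ref{eq:remB}).
\end{proof}

On its own, Lemma \ref{lem:traces} would give a burn-in that grows with $\log\norm{\tilde H_0}$, and hence with $\log\kappa$. To remove this term, we replace the classical potential $\det B$ by $\det(I+xB)$, which is at least one however small $B$ is.

\begin{lemma}\label{lem:det}
In the same setting, $B_+\preceq B+2I$ and, for every $x>0$,
\[
\det(I+xB_+)\ge\tfrac14\min\{x,\hat g^TH\hat g\}\,\det(I+xB).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $yy^T/(d^Ty)\preceq W\preceq2I$, which gives the first claim. Since $(I+xB_\circ)^{-1}u=u$ and $z\perp u$, the formula for the determinant of a rank-one perturbation gives
\[
\frac{\det(I+xB_+)}{\det(I+xB_\circ)}=1+xa\big(1+z^T(I+xB_\circ)^{-1}z\big)\ge\frac x2.
\]
Let $(\lambda_i,v_i)$ be the eigenpairs of $H$, and let $w_i=\lambda_i(v_i^Tg)^2/(g^THg)$. These weights sum to one. The same formula and Jensen's inequality give
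\[
\frac{\det(I+xB_\circ)}{\det(I+xB)}=1-\frac{x\,g^T(I+xB)^{-1}g}{g^THg}=\sum_i\frac{w_i}{1+x/\lambda_i}\ge\frac{1}{1+x/(\hat g^TH\hat g)}.
\]
Multiplying the two displays gives the result.
\end{proof}

We now bring in the randomness. Let $\alpha=1/(6400K^6)$ and $q=\alpha^2/(n+b)$. By Lemma \ref{lem:excite}, whenever $\beta_k\in\mathcal{D}$, every unit vector $v$ satisfies
\begin{equation}\label{eq:excite}
\Prb\Big[(v^T\hat g_k)^2\ge\frac{\alpha}{n+b}\,\Big|\,\F_k\Big]\ge\alpha,\qquad\text{and so}\qquad\E[\hat g_k\hat g_k^T\mid\F_k]\succeq qI.
\end{equation}
Let $\Phi_k=\tr\phi(\tilde H_k)$, $\Psi_k=\tr\psi(\tilde B_k)$, $\Phi_k'=\tr\phi(H_k')$ and $\Psi_k'=\tr\psi(B_k')$. Let $\mathcal{G}_k$ be the event that $W_k$ satisfies (\ref{eq:good}).

\begin{lemma}\label{lem:drift}
Suppose Assumptions \ref{as:model} and \ref{as:noise} hold and $b_h\ge4096K^2p/(\eps q)$. If $k$ is an update and $\beta_k\in\mathcal{D}$, then
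\begin{align*}
\E[\Phi_k'\mathbf{1}_{\mathcal{G}_k}\mid\F_k]&\le(1+\tfrac q8)(1-\tfrac q2)\Phi_k+e^{p\eps/2},\\
\E[\Psi_k'\mathbf{1}_{\mathcal{G}_k}\mid\F_k]&\le(1+\tfrac q8)\big(1-\tfrac q2\mathbf{1}[\norm{\tilde H_k}\le p]\big)\Psi_k+e^{p\eps/2}.
\end{align*}
\end{lemma}

\begin{proof}
Condition on $\F_k$ and $g_k$, and suppose $g_k\ne0$. This fixes $u$, $H_\circ$ and $B_\circ$, and does not affect the curvature batch. Let $U$ be $\phi(H_\circ)$ or $\psi(B_\circ)$. On $\mathcal{G}_k$ we have $a\ge1/2$. Expanding $PUP$ in its eigenbasis and using Lemma \ref{lem:batch},
\[
\E[z^TUz\,\mathbf{1}_{\mathcal{G}_k}]\le4\,\E\big[u^T(W_k-I)PUP(W_k-I)u\big]\le\frac{8K^2}{b_h}\tr U\le\frac{\eps}{64p}\cdot\frac q8\tr U.
\]
By (\ref{eq:addH}) and (\ref{eq:remH}), the conditional mean of $\Phi_k'\mathbf{1}_{\mathcal{G}_k}$ is at most
\[
(1+\tfrac q8)\big(\Phi_k-\hat g_k^T\phi(\tilde H_k)\hat g_k\big)+e^{p\eps/2}.
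\]
This also holds if $g_k=0$, since then $\Phi_k'=\Phi_k$. Averaging over $g_k$ with (\ref{eq:excite}) gives the first claim. The second follows in the same way from (\ref{eq:addB}) and (\ref{eq:remB}).
\end{proof}

\begin{theorem}\label{thm:hessian}
Suppose Assumptions \ref{as:model}--\ref{as:noise} hold. There is a $C_0\ge1$, depending only on $K$, with the following property. Let $\beta_0\in\mathcal{D}$, and let $H_0\succ0$ be any matrix that satisfies (\ref{eq:rho}). Let $\eps\in(0,1/20]$, $\delta\in(0,1/2]$, $T\in\mathbb{N}$, $\ell=\log((n+b)T/\delta)$, and
\begin{equation}\label{eq:params}
b_h\ge\frac{C_0(n+b+\ell)\ell}{\eps^2},\qquad k_0\ge\frac{C_0(n+b)(\rho+\ell)\ell}{\eps},\qquad\omega=\frac{\eps}{C_0(n+b)\ell}.
\end{equation}
Let the step sizes be arbitrary, except that $\eta_k=0$ for $k<k_0$ outside the quadratic case. Let $\theta$ be the first $k\ge1$ such that $\beta_k\notin\mathcal{D}$ or $SL\norm{\beta_k-\beta_{k-1}}_{\beta_{k-1}}>\omega$. Then, with probability at least $1-\delta$,
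\begin{equation}\label{eq:sandwich}
e^{-\eps}Q(\beta_k)^{-1}\preceq H_k\preceq e^{\eps}Q(\beta_k)^{-1}
\end{equation}
for all $k<\theta$ with $k_0\le k\le T$. In the quadratic case, $\theta=\infty$.
\end{theorem}

\begin{proof}
We may assume $T\ge k_0$. Note that $\theta>k_0$, and that $Q_k=Q_0$ for $k\le k_0$. Let
\[
p=\Big\lceil\frac2\eps\log\frac{36T}{q\delta}\Big\rceil\le\frac{C\ell}{\eps},\qquad F=\frac8q\,e^{p\eps/2}.
\]
For large $C_0$, Lemma \ref{lem:drift} applies and $e^{16p\omega}\le1+q/8$. Also, by Lemma \ref{lem:batch} and a union bound, $\mathcal{G}_k$ holds at all updates $k<\min\{\theta,T\}$, except with probability $\delta/4$.

\textbf{Forgetting the initial matrix.} Define
\[
J=\Big\lceil\frac9\alpha\Big(n+\log\frac4\delta\Big)\Big\rceil,\qquad\bar\rho=\rho+2J,\qquad x_0=\frac{4(n+b)\bar\rho}{\alpha},\qquad x=x_0^{4/\alpha}.
\]
Then $J\le k_0$ and $\log x\le C(\rho+\ell)$. Let $\tau$ be the first $k$ with $\norm{\tilde H_k}\le x$. We claim that $\tau\le J$ with high probability.

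Call iteration $k$ a success if $(v_k^T\hat g_k)^2\ge\alpha/(n+b)$, where $v_k$ is a top unit eigenvector of $\tilde H_k$. Let $N_J$ be the number of successes with $k<J$. By (\ref{eq:excite}), $\E e^{-N_J}\le e^{-(1-1/e)\alpha J}$. By Markov's inequality, $N_J\ge\alpha J/2$ except with probability $e^{-\alpha J/8}\le\delta/4$.

Suppose that neither exceptional event occurs and that $\tau>J$. By Lemma \ref{lem:det}, $\tilde B_k\preceq\bar\rho I$ for $k\le J$. By the same lemma, each iteration $k<J$ multiplies $\det(I+x\tilde B_k)$ by at least $1/(4\bar\rho)\ge1/x_0$, and each success multiplies it by at least $\alpha x/(4(n+b))\ge x/x_0$. Since $\det(I+x\tilde B_0)\ge1$,
\[
x^{2n}\ge(1+x\bar\rho)^n\ge\det(I+x\tilde B_J)\ge x^{\alpha J/2}x_0^{-J}=x^{\alpha J/4}.
\]
This contradicts $J\ge9n/\alpha$. Hence, $\tau\le J$ outside the two exceptional events.

\textbf{A recursion for both potentials.} Let
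\[
J_1=J+\big\lceil(4/q)\log(nx^p)\big\rceil\le C(n+b)(\rho+\ell)\ell/\eps,
\]
so that $J_1\le k_0$. Call $j$ a \emph{failure} if $j\ge J_1$ and $\Phi_j>e^{p\eps}$, or if $j\ge k_0$ and $\Psi_j>e^{p\eps}$. For $k\ge J$, let $\mathcal{A}_k\in\F_k$ be the event that $k<\theta$, that $\tau\le J$, that $\mathcal{G}_j$ holds at all updates $j<k$, and that no $j<k$ is a failure. These events decrease with $k$.

Let $j\ge J$ be an update, and let $k>j$ be no later than the next update, so that $H_k=H_{j+1}$. We claim that, on $\mathcal{A}_k$,
\begin{equation}\label{eq:metric}
\Phi_k\le(1+\tfrac q8)\Phi_j',\qquad\Psi_k\le(1+\tfrac q8)\Psi_j'.
\end{equation}
If $j<k_0$, then $Q_k=Q_j$ and there is nothing to prove. Otherwise, Assumption \ref{as:smooth} applied to at most $L$ steps gives $e^{-2\omega}Q_j\preceq Q_k\preceq e^{2\omega}Q_j$. Thus, the ordered eigenvalues of $\tilde H_k$ and $H_j'$ differ by factors of at most $e^{2\omega}$, and $\Phi_k\le e^{2p\omega}\Phi_j'$. Since $j$ is not a failure, $\norm{B_j'}\le\norm{\tilde B_j}+2\le4$. So each eigenvalue of $\tilde B_k$ exceeds that of $B_j'$ by at most $16\omega$, and $\Psi_k\le e^{16p\omega}\Psi_j'$. This proves (\ref{eq:metric}).

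Since $(1+q/8)^2(1-q/2)\le1-q/4$, Lemma \ref{lem:drift} and (\ref{eq:metric}) give
\begin{equation}\label{eq:rec}
\E[\Phi_k;\mathcal{A}_k]-F\le(1-\tfrac q4)\big(\E[\Phi_j;\mathcal{A}_j]-F\big).
\end{equation}
If $j\ge J_1$, then (\ref{eq:rec}) also holds for $\Psi$, because $\mathcal{A}_k$ implies $\norm{\tilde H_j}\le e^\eps\le p$.

\textbf{Solving the recursion.} We have $\Phi_\tau\le nx^p$. Iterating Lemma \ref{lem:drift} from time $i$ to time $J$ on each event $\{\tau=i\}$, and summing over $i\le J$, gives $\E[\Phi_J;\mathcal{A}_J]\le nx^p+F$. By (\ref{eq:rec}) and the choice of $J_1$,
\[
\E[\Phi_k;\mathcal{A}_k]\le F+1\qquad\text{for all }k\ge J_1.
\]
Next, $\Psi_0\le ne^{p\rho}$. Lemma \ref{lem:drift}, used without its indicator term, gives $\E[\Psi_{J_1};\mathcal{A}_{J_1}]\le e^{qJ_1/8}(ne^{p\rho}+F)$. For large $C_0$, we have $k_0-J_1\ge J_1/2+(4/q)\log(ne^{p\rho}+F)$. Hence, by (\ref{eq:rec}) for $\Psi$,
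\[
\E[\Psi_k;\mathcal{A}_k]\le F+1\qquad\text{for all }k\ge k_0.
\]
By Markov's inequality, the probability that some $k\le T$ is a failure while $\mathcal{A}_k$ holds is at most $2T(F+1)e^{-p\eps}\le(18T/q)e^{-p\eps/2}\le\delta/2$. Outside the first two exceptional events, $\mathcal{A}_k$ holds at the first failure $k$ whenever $k\le T$ and $k<\theta$. So, with probability at least $1-\delta$, there is no such failure. At a time $k\ge k_0$ that is not a failure, $\norm{\tilde H_k}\le e^\eps$ and $\norm{\tilde B_k}\le1+\eps$, which gives (\ref{eq:sandwich}).
\end{proof}

\subsection{Insensitivity to Conditioning}\label{sub:risk}

We now turn Theorem \ref{thm:hessian} into a rate for the objective function. For integers $m\ge2$ and $k_1\ge k_0$, we use the step sizes
\begin{equation}\label{eq:schedule}
\eta_k=\begin{cases}0&k<k_0,\\1/m&k_0\le k<k_1,\\1/t_k&k\ge k_1,\end{cases}\qquad t_k=m+k-k_1.
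\end{equation}
They satisfy $\Sigma_\eta:=\sum_k\eta_k^2\le(k_1-k_0)/m^2+2/m$. In the quadratic case, put $\Delta_0=\infty$ and $\mu=1$. Otherwise, put
\[
\Delta_0=\min\Big\{\Delta,\frac{\eps^2}{9S^2}\Big\},\qquad\mu=\frac{\Delta_0}{\Delta},\qquad G=V_*^{1/2}+3K(n\Delta)^{1/2}+S\Delta.
\]
We first record two routine bounds on the Newton decrement $\zeta(\beta)=\norm{Q(\beta)^{-1/2}\nabla D(\beta)}$.

\begin{lemma}\label{lem:decrement}
Suppose Assumptions \ref{as:model}--\ref{as:noise} hold and $\eps\le1/20$. On $\mathcal{D}$, we have $\zeta^2\ge2e^{-\eps}\min\{R,\Delta_0\}\ge\mu R$. If $\Delta<\infty$, then also $\zeta+V^{1/2}\le G$ on $\mathcal{D}$.
\end{lemma}

\begin{proof}
By Assumption \ref{as:smooth}, for $\beta\in\mathcal{D}$ and all $x$,
\begin{equation}\label{eq:taylor}
\big|D(\beta+x)-D(\beta)-\nabla D(\beta)^Tx-\tfrac12\norm{x}_\beta^2\big|\le\tfrac S6\norm{x}_\beta^3.
\end{equation}
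If $S=0$, then $\zeta^2=2R$. Otherwise, on the ball $\norm{x}_\beta\le\eps/S$, we have $D(\beta+x)-D(\beta)\ge-\zeta\norm{x}_\beta+\frac12e^{-\eps}\norm{x}_\beta^2$. If $\zeta<e^{-\eps}\eps/(2S)$, this is positive on the boundary. By convexity, $\beta^*-\beta$ then lies in the ball, and so $R\le e^\eps\zeta^2/2$. If not, then $\zeta^2\ge e^{-2\eps}\eps^2/(4S^2)\ge2e^{-\eps}\Delta_0$. Since $\min\{R,\Delta_0\}\ge\mu R$ on $\mathcal{D}$, the first claim follows.

For the second, apply (\ref{eq:taylor}) in the Newton direction with $\norm{x}_\beta=\Delta^{1/2}$. Since $R(\beta+x)\ge0$, we get $\zeta\le\frac32\Delta^{1/2}+S\Delta/6$. Now add Assumption \ref{as:noise}(c).
\end{proof}

\begin{theorem}\label{thm:risk}
In the setting of Theorem \ref{thm:hessian}, use the step sizes (\ref{eq:schedule}) with $k_1\le T$. There is a $C_1$, depending only on $K$, with the following property. Suppose that $m\ge C_1(n+b)/(\mu b\eps^2)$. Outside the quadratic case, suppose also that
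\begin{equation}\label{eq:nonquad}
R(\beta_0)\le\frac\Delta2,\qquad k_1-k_0\ge\frac m\mu\log\frac{4}{\delta\mu},\qquad\Sigma_\eta^{1/2}\le\frac{\delta}{C_1}\min\Big\{\frac{\Delta_0}{G^2},\frac{\omega}{SLG}\Big\}.
\end{equation}
Then there is an event $\mathcal{E}$ of probability at least $1-4\delta$ on which (\ref{eq:sandwich}) holds for all $k_0\le k\le T$, and such that, for $k_1\le k\le T$,
\begin{equation}\label{eq:risk}
\E[R(\beta_k);\mathcal{E}]\le(1+25\eps)\frac{V_*}{2bt_k}+\Big(\frac m{t_k}\Big)^{3/2}\Big(e^{-\mu(k_1-k_0)/m}R(\beta_0)+\frac{V_*}{\mu bm}\Big).
\end{equation}
\end{theorem}

\begin{remark}
If $k_1-k_0$ is $m/\mu$ times a logarithm, then $\Sigma_\eta=\Ot(1/(\mu m))$. So the last condition in (\ref{eq:nonquad}) holds once $m$ exceeds a polynomial in $n$, $b$, $L$, $\ell$, $1/\eps$, $1/\delta$, $K$, $S$, $V_*$, $\Delta$ and $1/\Delta$. None of these involves $\kappa$.
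\end{remark}

\begin{proof}
Let $\bar\theta$ be the smaller of $\theta$ and the first $k\ge k_0$ at which (\ref{eq:sandwich}) fails. Write $R_k$, $\zeta_k$ and $V_k$ for the values at $\beta_k$, and let $s_k=\norm{\beta_{k+1}-\beta_k}_{\beta_k}$.

\textbf{One step.} Let $k_0\le k<\bar\theta$. By (\ref{eq:taylor}),
\begin{equation}\label{eq:path}
R_{k+1}\le R_k-\eta_k\nabla D(\beta_k)^TH_kg_k+\tfrac12s_k^2+\tfrac S6s_k^3.
\end{equation}
Here $s_k\le e^\eps\eta_k\norm{\tilde g_k}$ and $\E[\norm{\tilde g_k}^2\mid\F_k]=\zeta_k^2+V_k/b$. If $S>0$, this mean is at most $G^2$, and $S\eta_kG\le\eps/C_1$ by (\ref{eq:nonquad}). So the third moment bound of Lemma \ref{lem:excite} gives
\begin{equation}\label{eq:second}
\E\big[\tfrac12s_k^2+\tfrac S6s_k^3\mid\F_k\big]\le\tfrac12e^{3\eps}\eta_k^2(\zeta_k^2+V_k/b).
\end{equation}
The linear term in (\ref{eq:path}) has conditional mean at most $-e^{-\eps}\eta_k\zeta_k^2$. By Assumption \ref{as:noise}(c) and Lemma \ref{lem:decrement}, $V_k\le e^\eps V_*+2K^2n\zeta_k^2/(\mu\eps)$. By the lower bound on $m$, the total coefficient of $\zeta_k^2$ is at most $-e^{-3\eps}\eta_k$. Using Lemma \ref{lem:decrement} again,
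\begin{equation}\label{eq:descent}
\E[R_{k+1}\mid\F_k]\le R_k-c_1\eta_k\min\{R_k,\Delta_0\}+c_2\eta_k^2,
\end{equation}
where $c_1=2e^{-4\eps}\in[\frac32,2]$ and $c_2=e^{4\eps}V_*/(2b)$.

\textbf{The rate.} Since $\min\{R_k,\Delta_0\}\ge\mu R_k$ on $\mathcal{D}$, iterating (\ref{eq:descent}) over $k_0\le k<k_1$ gives
\begin{equation}\label{eq:phase}
\E[R_{k_1};\bar\theta>k_1]\le\bar R:=e^{-\mu(k_1-k_0)/m}R(\beta_0)+\frac{V_*}{\mu bm}.
\end{equation}
For $k\ge k_1$, let $\mathcal{E}_k$ be the event that $\bar\theta>k$ and $R_j\le\Delta_0$ for all $k_1\le j\le k$. Let $\mathcal{E}=\mathcal{E}_T$ and $r_k=\E[R_k;\mathcal{E}_k]$. By (\ref{eq:descent}), $r_{k+1}\le(1-c_1/t_k)r_k+c_2/t_k^2$. For $t\ge2$,
\[
\Big(1-\frac{c_1}{t}\Big)\frac{1}{(c_1-1)(t-1)}+\frac1{t^2}\le\frac{1}{(c_1-1)t},\qquad0\le1-\frac{c_1}t\le\Big(\frac t{t+1}\Big)^{3/2}.
\]
By induction, $r_k\le c_2/((c_1-1)(t_k-1))+(m/t_k)^{3/2}\bar R$. This implies (\ref{eq:risk}), because $t_k/(t_k-1)\le1+\eps$ and $e^{4\eps}(1+\eps)/(1-8\eps)\le1+25\eps$.

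\textbf{The probability of $\mathcal{E}$.} In the quadratic case, $\Prb[\mathcal{E}]\ge1-\delta$ by Theorem \ref{thm:hessian}. Otherwise, we discard the exceptional event of that theorem and three more events, each of probability at most $\delta$.

First, $\Prb[SLs_k>\omega\text{ for some }k<\bar\theta]\le2(SLG/\omega)^2\Sigma_\eta\le\delta$.

Second, consider the martingale $\mathcal{M}_k=\sum_{j<\min\{k,\bar\theta\}}\eta_j\nabla D(\beta_j)^TH_j(g_j-\nabla D(\beta_j))$. It satisfies $\E\mathcal{M}_k^2\le2G^4\Sigma_\eta$. By (\ref{eq:path}), for $k_0\le j\le k\le\bar\theta$,
\[
R_k-R_j\le\Xi:=2\sup_i|\mathcal{M}_i|+\sum_{i<\bar\theta}\big(\tfrac12s_i^2+\tfrac S6s_i^3\big).
\]
Note that $\Sigma_\eta\le1$. By Doob's inequality and (\ref{eq:second}), $\E\Xi\le7G^2\Sigma_\eta^{1/2}$. Hence, $\Prb[\Xi>\Delta_0/2]\le\delta$.

Third, (\ref{eq:nonquad}) gives $1/(\mu m)\le\Sigma_\eta$, and so $\bar R\le\delta\Delta_0/4+G^2\Sigma_\eta\le\delta\Delta_0/2$. By (\ref{eq:phase}), $\Prb[\bar\theta>k_1,\ R_{k_1}>\Delta_0/2]\le\delta$.

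Suppose none of the four events occurs. If $\bar\theta\le T$, then $R_{\bar\theta}\le R(\beta_0)+\Xi\le\Delta$ and $SLs_{\bar\theta-1}\le\omega$, so $\bar\theta<\theta$. Theorem \ref{thm:hessian} then gives (\ref{eq:sandwich}) at time $\bar\theta$, which is a contradiction. Thus $\bar\theta>T$, and $R_k\le R_{k_1}+\Xi\le\Delta_0$ for $k_1\le k\le T$. That is, $\mathcal{E}$ holds.
\end{proof}

The next corollary charges the method for every observation, including those in the curvature batches and in the first $k_0$ iterations.

\begin{corollary}\label{cor:risk}
In the setting of Theorem \ref{thm:risk}, suppose that $V_*>0$, $L\ge b_h/(\eps b)$ and $k_1-k_0\ge(m/\mu)\log(1+bmR(\beta_0)/V_*)$. Let $N$ be the number of observations used to compute $\beta_k$, where $k\le T$. If
\[
N\ge N_0:=\frac{2(bk_1+b_hk_0)}{\eps}+\frac{18bm}{\mu^2\eps^2},\qquad\text{then}\qquad\E[R(\beta_k);\mathcal{E}]\le(1+32\eps)\frac{V_*}{2N}.
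\]
\end{corollary}

\begin{proof}
We have $N\le(1+\eps)bk+2b_hk_0$, so $N\ge N_0$ forces $k\ge k_1$. Since $k\le t_k+k_1$, it follows that $bt_k\ge(1-\eps)N/(1+\eps)$, and hence $t_k\ge16m/(\mu\eps)^2$. Also, $\bar R\le2V_*/(\mu bm)$. So the last term of (\ref{eq:risk}) is at most $\eps V_*/(2bt_k)$. Finally, $(1+26\eps)(1+\eps)/(1-\eps)\le1+32\eps$.
\end{proof}

For linear regression with $b=n$ and the least admissible parameters, Corollary \ref{cor:risk} gives the risk $(1+32\eps)n\sigma^2/(2N)$ after $N_0=\Ot(n^2(1+\rho)/\eps^4)$ observations. The hidden logarithms involve only $n$, $T$, $1/\delta$, $1/\eps$ and $R(\beta_0)/\sigma^2$.

\subsection{Conditions on the Initial Matrix}\label{sub:lower}

We now show that the dependence on $\rho$ belongs to the method and not to the analysis. In this section, we consider linear regression with $X\sim\mathcal{N}(0,Q)$ and Gaussian errors of any variance $\sigma^2>0$. Every iteration is an update, and the step sizes are arbitrary. In particular, they may depend on the current batch and on $D$ itself.

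We also give the method more freedom than in \S\ref{sec:method}. The size of the $k$th gradient batch may be any $\F_k$-measurable number between $1$ and $b$. The matrix $\hat Q_k\succeq0$ may be any $\F_{k+1}$-measurable matrix such that $d_k^T\hat Q_kd_k>0$ almost surely and
\[
\E\norm{W_k}\le\bar W.
\]
Exact curvature pairs have $\bar W=1$. A batch of $b_h$ observations has $\bar W=3(1+n/b_h)$, since the norm of a $b_h\times n$ standard Gaussian matrix has mean at most $\sqrt{b_h}+\sqrt n$ \cite[\S7.3]{vershynin} and variance at most one. No independence from $g_k$ is required, so the gradient batch may be reused, as in \cite{schraudolph}.

Let $e_k=Q^{1/2}(\beta_k-\beta^*)$, so that $R(\beta_k)=\norm{e_k}^2/2$. The next result applies to every $Q\succ0$ and $H_0\succ0$.

\begin{theorem}\label{thm:lower}
Let $\rho_1\ge\cdots\ge\rho_n$ be the eigenvalues of $\tilde B_0$, and let $v$ be a unit eigenvector for $\rho_1$. Fix an integer $r$ with $4\le r\le n$, and let
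\[
E_k=\frac{n+b}{r-3}\big(r\rho_{n-r+1}+3\bar Wk\big).
\]
\begin{enumerate}
\item For each $i$, the probability that $\norm{\tilde B_j}\le\rho_i/2$ for some $j\le k$ is at most $2E_k/(i\rho_i)$.
\item Let $v^Te_0\ne0$ and $A\ge1$. The probability that, for some $j\le k$,
\[
|v^Te_j|\le\tfrac12|v^Te_0|\qquad\text{and}\qquad\max_{l\le j}\norm{e_l}\le A|v^Te_0|
\]
is at most $4AE_k/\rho_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both claims follow from a bound on the total variation of the sequence $\tilde B_k$. Define the nondecreasing process
\[
\Lambda_k=\sum_{j<k}\Big(2\norm{W_j}+\frac{\norm{\tilde g_j}^2}{\tilde g_j^T\tilde H_j\tilde g_j}\Big).
\]
Let $\Pi$ be the orthogonal projection onto eigenvectors of $\tilde B_0$ for its $r$ smallest eigenvalues. After normalization, the last term of (\ref{eq:bfgsB}) has rank one and is $\preceq W_j$, so its trace is at most $\norm{W_j}$. Summing (\ref{eq:bfgsB}) against $\Pi$ and using $\tr(\Pi\tilde B_k)\ge0$,
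\[
\sum_{j<k}\frac{\norm{\Pi\tilde g_j}^2}{\tilde g_j^T\tilde H_j\tilde g_j}\le r\rho_{n-r+1}+\sum_{j<k}\norm{W_j}.
\]
By Lemma \ref{lem:gauss}, applied conditionally on $\F_j$, removing $\Pi$ from the left side increases its mean by a factor of at most $(n+b)/(r-3)$. This factor is at least one, so $\E\Lambda_k\le E_k$.

For the first claim, let $\Pi_i$ project onto eigenvectors for $\rho_1,\ldots,\rho_i$. By (\ref{eq:bfgsB}), $\tr(\Pi_i\tilde B_j)\ge i\rho_i-\Lambda_k$ for $j\le k$. Thus, $\norm{\tilde B_j}\le\rho_i/2$ implies $\Lambda_k\ge i\rho_i/2$, and Markov's inequality applies.

For the second claim, the secant equation gives $\tilde B_{l+1}(e_{l+1}-e_l)=W_l(e_{l+1}-e_l)$, whatever the step size. Summing by parts,
\[
\tilde B_0(e_j-e_0)=\sum_{l<j}W_l(e_{l+1}-e_l)-\sum_{l<j}(\tilde B_{l+1}-\tilde B_l)(e_j-e_l).
\]
By (\ref{eq:bfgsB}), $\sum_{l<j}(\norm{W_l}+\norm{\tilde B_{l+1}-\tilde B_l})\le\Lambda_k$. Taking the inner product with $v$,
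\[
\rho_1|v^T(e_j-e_0)|\le2\Lambda_k\max_{l\le j}\norm{e_l}.
\]
So the event in question implies $\Lambda_k\ge\rho_1/(4A)$, and Markov's inequality applies again.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $n\ge12$ be even, and let $Q$ have the eigenvalues $1$ and $1/\kappa$, each with multiplicity $n/2$. Let $H_0=hI$ for any $h>0$, and let $\rho=\kappa/h$.
\begin{enumerate}
\item Suppose $b\le n$, $\kappa\ge64$ and $\rho\ge4$. If, with probability at least $1/2$, some $j\le k$ has $H_j\succeq Q^{-1}/2$, then
\[
k\ge\frac{n\rho}{384\bar W}.
\]
\item Suppose that $\beta_0-\beta^*$ is an eigenvector of $Q$ for $1/\kappa$, that $A\ge1$, and that $n+b\le\kappa/(32A)$. If, with probability at least $1/2$, the excess risk falls to $R(\beta_0)/4$ within $k$ iterations without first exceeding $A^2R(\beta_0)$, then
\[
k(n+b)\ge\frac{n\rho}{192A\bar W}.
\]
\end{enumerate}
\end{corollary}

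\begin{proof}
The eigenvalues of $\tilde B_0$ are $\rho$ and $\rho/\kappa$. Take $r=n/2$, so that $r-3\ge n/4$ and
\[
\frac{E_k}{\rho}\le\frac{2(n+b)}{\kappa}+\frac{12\bar Wk(n+b)}{n\rho}.
\]
The first part of Theorem \ref{thm:lower}, with $i=n/2$, gives $\frac12\le16/\kappa+96\bar Wk/(n\rho)$. The second part, with $v=e_0/\norm{e_0}$, gives $\frac12\le\frac14+48A\bar Wk(n+b)/(n\rho)$. Rearranging proves both claims.
\end{proof}

With exact gradients and an exact line search, BFGS solves the problem in the second part in one iteration. With $h=1$ and stochastic gradients, it needs $\Omega(n\kappa)$ observations for every batch size $n\le b\le\kappa/64$, even if the curvature pairs and the line search remain exact ($\bar W=A=1$).

\begin{remark}
For $b\le n$, both requirements in (\ref{eq:params}) are sharp up to logarithms, the one on $k_0$ for fixed $\eps$. Corollary \ref{cor:lower} shows that $\Omega(n\rho)$ updates are needed. Also, $\tilde B_k$ is at most $\tilde B_0$ plus a matrix of rank $k$, so $n$ updates are needed when $\tilde B_0\preceq I/2$. The worst case over (\ref{eq:rho}) is therefore $\Omega(n(1+\rho))$. As for $b_h$, the secant equation gives $\norm{\tilde B_{k+1}-I}\ge\norm{(W_k-I)u}$, and for a fresh Gaussian batch the right side has mean square $(n+1)/b_h$. This supports the advice in \cite[\S6]{patel} that $b_h$ should exceed $n$.
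\end{remark}

\section{Algorithm}\label{sec:algorithm}

The analysis leaves the BFGS formula as it is and changes only how the method is started.

\begin{quote}
\textbf{Algorithm 1} (Stochastic BFGS with a diffuse start).\\
\emph{Input:} $\beta_0$; a number $h\ge1/\lambda_{\min}(Q(\beta_0))$; parameters $b,b_h,L,k_0,k_1,m,T$ as in Corollary \ref{cor:risk} with $\rho=1$.
\begin{enumerate}
\item Set $H_0=hI$.
\item For $k=0,\ldots,T-1$: take the step (\ref{eq:step}) with $\eta_k$ from (\ref{eq:schedule}) and, if $k$ is an update, apply (\ref{eq:bfgsH}).
\end{enumerate}
\emph{Output:} $(\beta_T,H_T)$.
\end{quote}

The guarantees are uniform over all admissible $h$. Hence, in exact arithmetic, an arbitrarily crude lower bound on the curvature can be used at no cost. The first $k_0$ iterations do not move the parameter, so the large initial matrix cannot produce a large step.

\section{Complexity Comparison}\label{sec:complexity}

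Table \ref{tbl} compares the methods on the problem of Corollary \ref{cor:lower}. For linear regression, a product with a sampled Hessian costs $\mathcal{O}(n)$ operations per observation. With $b=n$, the $\mathcal{O}(n^2)$ matrix operations of an iteration are spread over at least $n$ observations. Thus, Algorithm 1 has the cost per observation of SGD and, like kSGD, a burn-in that is free of $\kappa$. Its burn-in is longer than that of kSGD by a factor of about $n$, because it reduces each curvature batch to one vector. With the customary scaling, the same method is slower than accelerated SGD.

\begin{table}[ht]
\centering
\caption{Observations needed to reduce the excess risk by a constant factor when $\kappa\gg n$ and $\sigma^2\ll R(\beta_0)$. For BFGS, $b=n$ and $b_h\ge n$; the lower bound is for $A=\mathcal{O}(1)$.}
\label{tbl}
\begin{tabular}{@{}lccc@{}}\toprule
Method&Observations&Operations per observation&Memory\\\midrule
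SGD \cite{jain}&$\Ot(n\kappa)$&$\mathcal{O}(n)$&$\mathcal{O}(n)$\\
Accelerated SGD \cite{jain}&$\Ot(n\sqrt\kappa\log\kappa)$&$\mathcal{O}(n)$&$\mathcal{O}(n)$\\
kSGD \cite{patel}, $\gamma^2\to0$&$\mathcal{O}(n)$&$\mathcal{O}(n^2)$&$\mathcal{O}(n^2)$\\
BFGS, $h=1$ (Corollary \ref{cor:lower})&$\Omega(n\kappa)$&$\mathcal{O}(n)$&$\mathcal{O}(n^2)$\\
BFGS, $h\ge\kappa$ (Theorem \ref{thm:risk})&$\Ot(n^2)$&$\mathcal{O}(n)$&$\mathcal{O}(n^2)$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We showed that the unmodified stochastic BFGS method (1) learns and tracks the Hessian after a number of updates that is, up to logarithms, of order $n(1+\rho)$ in the worst case, (2) is insensitive to conditioning and nearly matches the empirical risk minimizer when it is started like a Kalman filter with a diffuse prior, and (3) can be as sensitive to conditioning as SGD when it is started in the customary way. The upper bounds assume full memory, exact arithmetic, and independent curvature batches whose size is polylogarithmic in the horizon. We have not optimized the constants or run numerical experiments. Extending the upper bounds to curvature pairs that reuse the gradient batch, and to finite precision, would require further arguments.

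\appendix

\section{Some Properties of Mini-batches}

In this appendix, Assumptions \ref{as:model} and \ref{as:noise} hold, $\beta\in\mathcal{D}$ is fixed, and $\tilde g$ and $W$ are the normalized batch gradient and batch Hessian at $\beta$.

\begin{lemma}\label{lem:excite}
Let $\alpha=1/(6400K^6)$. For every unit vector $v$, $\Prb[(v^T\hat g)^2\ge\alpha/(n+b)]\ge\alpha$. Moreover, $\E\norm{\tilde g}^3\le20K^2(\E\norm{\tilde g}^2)^{3/2}$.
\end{lemma}

\begin{proof}
Let $\bar\xi=\E\xi$. We have $\E(v^T\tilde g)^2=(v^T\bar\xi)^2+\operatorname{Var}(v^T\xi)/b\ge\nu^2/b$. The centered fourth moment of $v^T\xi$ is at most $16K^4\nu^4$, so that of $v^T\tilde g$ is at most $48K^4\nu^4/b^2$. Therefore,
\begin{equation}\label{eq:kurt}
\E(v^T\tilde g)^4\le8(v^T\bar\xi)^4+384K^4\nu^4/b^2\le400K^4\big(\E(v^T\tilde g)^2\big)^2.
\end{equation}
Let $\alpha_0=1/(3200K^4)$. By the Paley--Zygmund inequality, $(v^T\tilde g)^2\ge\nu^2/(2b)$ with probability at least $2\alpha_0$. Since $\E\xi\xi^T\preceq K^2\nu^2I$, we have $\E\norm{\tilde g}^2\le K^2\nu^2(n+b)/b$. By Markov's inequality, $\norm{\tilde g}^2\le K^2\nu^2(n+b)/(\alpha_0b)$ with probability at least $1-\alpha_0$. Both events hold with probability at least $\alpha_0\ge\alpha$, and then $(v^T\hat g)^2\ge\alpha/(n+b)$.

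Applying (\ref{eq:kurt}) to each coordinate and using Minkowski's inequality gives $(\E\norm{\tilde g}^4)^{1/2}\le20K^2\E\norm{\tilde g}^2$. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:batch}
For unit vectors $u$ and $v$, $\E(v^T(W-I)u)^2\le2K^2/b_h$. For $s\in(0,1]$ and an absolute constant $c>0$,
\[
\Prb[\norm{W-I}>s]\le2\cdot9^n\exp(-cb_hs^2/K^2).
\]
\end{lemma}

\begin{proof}
The matrix $W$ is an average of $b_h$ independent copies of a matrix $U\succeq0$ with mean $I$. Assumption \ref{as:noise}(a) gives $\E(v^TUv)^2\le2K^2$. Since $(v^TUu)^2\le(v^TUv)(u^TUu)$, the first claim follows. By Bernstein's inequality for sub-exponential variables, $\Prb[|v^T(W-I)v|>s/2]\le2\exp(-cb_hs^2/K^2)$. The unit sphere has a $1/4$-net of at most $9^n$ points, and $\norm{W-I}$ is at most twice the maximum of $|v^T(W-I)v|$ over this net \cite[\S2.8, \S4.2, \S4.4]{vershynin}. A union bound finishes the proof.
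\end{proof}

\section{A Gaussian Comparison Inequality}

The next lemma says that no choice of $H$ can concentrate the subtraction in (\ref{eq:bfgsB}) outside a given subspace.

\begin{lemma}\label{lem:gauss}
Let $g=\frac1b\sum_{i=1}^bX_i(X_i^Te-\varepsilon_i)$, where $e\in\mathbb{R}^n$ is fixed, and $X_i\sim\mathcal{N}(0,I)$ and $\varepsilon_i\sim\mathcal{N}(0,\sigma^2)$ are independent with $\sigma>0$. For every $H\succ0$ and every orthogonal projection $\Pi$ of rank $r\ge4$,
\[
\E\frac{\norm{g}^2}{g^THg}\le\frac{n+b-2}{r-3}\;\E\frac{\norm{\Pi g}^2}{g^THg}.
\]
\end{lemma}

\begin{proof}
Let $\nu^2=\norm{e}^2+\sigma^2$, $c=e/\nu$ and $z_i=(X_i^Te-\varepsilon_i)/\nu\sim\mathcal{N}(0,1)$. Gaussian regression gives $X_i=z_ic+(I-cc^T)^{1/2}w_i$, with $w_i$ standard Gaussian and independent of $z_i$. Let $\chi^2=\sum_iz_i^2$ and $w=\sum_iz_iw_i/\chi$. Then $w$ is standard Gaussian and independent of $\chi$, and $g$ is a positive multiple of
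\[
\bar g=\chi c+(I-cc^T)^{1/2}w.
\]
Both ratios in the lemma are scale invariant, so we may replace $g$ by $\bar g$. Write $\varphi(x)=1/(x^THx)$.

\textbf{Upper bound.} The density of $(\chi,w)$ is proportional to $\chi^{b-1}e^{-(\chi^2+\norm{w}^2)/2}$. Hence, $U=\chi^2+\norm{w}^2$ is chi-squared with $n+b$ degrees of freedom, and is independent of the direction of $(\chi,w)$. The variable $U\varphi(\bar g)$ depends only on this direction, so $\E\varphi(\bar g)=\E[1/U]\,\E[U\varphi(\bar g)]$. The matrix $[\,c\ \ (I-cc^T)^{1/2}\,]$ has orthonormal rows, so $\norm{\bar g}^2\le U$. Therefore,
\begin{equation}\label{eq:up}
\E[\norm{\bar g}^2\varphi(\bar g)]\le(n+b-2)\,\E\varphi(\bar g).
\end{equation}

\textbf{Lower bound.} Choose a subspace $\mathcal{V}$ of dimension $r-1$ that lies in the range of $\Pi$ and is orthogonal to $c$. Then $\bar g=w_0+w_1$, where $w_0$ is standard Gaussian on $\mathcal{V}$, and $w_1\perp\mathcal{V}$ is independent of $w_0$. Condition on $w_1$, and let $F(s)=\E\varphi(sw_0+w_1)$ for $s>0$. For $x\in\mathcal{V}$, we have $\varphi(x+w_1)\le\norm{H^{-1}}/\norm{x}^2$, which is locally integrable because $r-1\ge3$. So $F$ is finite, and differentiating the density of $sw_0$ gives
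\[
F'(1)=\E\big[(\norm{w_0}^2-(r-1))\,\varphi(w_0+w_1)\big].
\]
We claim that $s^2F(s)=\E\varphi(w_0+w_1/s)$ is nondecreasing in $s$. This is a form of Anderson's inequality \cite{anderson}, and it can be checked directly. Write $\varphi(x)=\int_0^\infty e^{-tx^THx}\,dt$. For each $t$, completing the square shows that the mean of the integrand at $x=w_0+w_1/s$ is $a_te^{-a_t'/s^2}$ for some $a_t,a_t'\ge0$, and this is nondecreasing in $s$.

Thus $2F(1)+F'(1)\ge0$. Since $\norm{\Pi\bar g}\ge\norm{w_0}$, averaging over $w_1$ gives
\[
\E[\norm{\Pi\bar g}^2\varphi(\bar g)]\ge(r-3)\,\E\varphi(\bar g).
\]
Together with (\ref{eq:up}), this proves the lemma.
\end{proof}

\end{document}
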